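# How much do the level and the degree of the squares help? Copositive hierarchies on the symplectic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobre and Vera arranged the standard approximations of the copositive cone into one family $\mathbb H^r_k$, indexed by the level $r$ and the degree $k$ of the sums of squares. They showed how symmetry makes these cones cheaper to use. We study the quality of the resulting bounds $\vartheta^r_k$ for the stability number on highly symmetric instances.

The symplectic graph $\Gamma_n$ has $N=4^n-1$ vertices, stability number $2n+1$ and a rank 3 automorphism group. For $0\le r\le 2n-2$ and even $k$ with $2\le k\le r+2$, we show that $\vartheta^r_k(\Gamma_n)$ equals $2^{n-r/2}/\binom r{k-2}$, up to a factor $2^{O(k)}$ and an additive error $(r+2)^2$. For $k=2$ we find the exact value. Thus every fixed level gives a bound of order at least $\sqrt N$. At level $\lceil 2n/3\rceil$, Parrilo's bound is $O(\log^3N)$, while the Peña–Vera–Zuluaga bound is at least $N^{1/3}/2$. Our lower bound also shows that every fixed level gives $\Omega(\sqrt p)$ on the Paley graph of order $p$.

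## 1 Introduction

The stability number $\alpha(G)$ of a graph is the value of a copositive program [6]. The copositive cone has inner approximations by the polyhedral cones $\mathcal C^r$ of de Klerk and Pasechnik [6], the cones $\mathcal Q^r$ of Peña, Vera and Zuluaga [15], and the cones $\mathcal K^r$ of Parrilo [14]. Each of them yields upper bounds on $\alpha(G)$. Dobre and Vera [7] treat the three hierarchies as the cases $k=0$, $k=2$ and $k\ge r+2$ of one family $\mathbb H^r_k$, with bounds $\vartheta^r_k(G)$. They prove that an invariant program needs only one sum of squares per orbit of monomials, and use this to reach higher levels. All their computations have $k=2$. This leads to the question of how much a symmetric instance gains from a larger $r$ or a larger $k$.

The level at which the bounds become exact is now well understood. Baek and Vargas [2] proved that $\vartheta_2^{\alpha(G)-1}(G)=\alpha(G)$, settling a conjecture from [6]. Examples of Vargas, Vera and Dickinson [18] show that this level is optimal for $k=2$. The same authors introduced a stronger bound $\tilde\nu^{(r)}\le\vartheta^r_2$, which is exact on those examples at $r=1$. They found only two graphs for which it needs a higher level, and both need $r=2$. Shen and Zhong [16] study matrices that separate consecutive cones $\mathcal K^r$. These results do not measure the effect of $k$ on the value of the bounds.

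Large gaps are known for Lasserre's hierarchy [11], which dominates the copositive bounds at corresponding levels [9]. On random graphs with $N$ vertices, each fixed level has value $N^{1/2-o(1)}$ [3], but these graphs have no symmetry. For the Paley graph of prime order $p$, Kunisky and Yu [10] proved the lower bound $\Omega(p^{1/3})$ at Lasserre's second level.

### 1.1 Our Contribution

Let $\omega$ be a nondegenerate alternating form on $\mathbb F_2^{2n}$, with $n\ge2$. The *symplectic graph* $\Gamma_n$ has the nonzero vectors as vertices, and distinct $v,w$ are adjacent when $\omega(v,w)=0$. It has $N=4^n-1$ vertices and $\alpha(\Gamma_n)=2n+1$.

These graphs are very favourable to symmetry reduction. The invariant matrices form a space of dimension three. Moreover, the numbers of variables, equations and sum-of-squares constraints in the reduced program of [7, Theorem 2] are bounded in terms of $r$ alone (Section 2.2).

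**Theorem 1.** *Let $n\ge2$ and $0\le r\le 2n-2$.*

*(i) We have*
$$\vartheta^r_2(\Gamma_n)=\tilde\nu^{(r)}(\Gamma_n)=2^{\,n-\lceil r/2\rceil}+2\lceil r/2\rceil+1 .$$

*(ii) For every even $k$ with $2\le k\le r+2$,*
$$9^{-k}\,\frac{2^{\,n-r/2}}{\binom r{k-2}}-(r+2)^2\ \le\ \vartheta^r_k(\Gamma_n)\ \le\ k^2\,\frac{2^{\,n-r/2}}{\binom r{k-2}}+(r+2)^2 .$$

*(iii) Parrilo's bound satisfies*
$$\frac{2^n}{71\cdot 9^{\,r}}-(r+2)^2\ \le\ \vartheta^r_{r+2}(\Gamma_n)\ \le\ (r+2)^3\,\frac{2^n}{8^{\,r/2}}+(r+2)^2 .$$

The theorem has four consequences.

- At each fixed level, every choice of $k$ gives $\Omega(\sqrt N)$, although $\alpha(\Gamma_n)=O(\log N)$.
- For fixed even $k\ge2$, large $n$ and $k\le r\le n$, replacing $k$ by $k+2$ divides the bound by $\Theta_k(r^2)$. Hence $\mathbb H^r_k\ne\mathbb H^r_{k+2}$ for all large $r$, in a suitable dimension.
- At $r=\lceil 2n/3\rceil$ we have $\vartheta^r_{r+2}(\Gamma_n)=O(\log^3N)$ and $\vartheta^r_2(\Gamma_n)\ge N^{1/3}/2$. We know of no published polynomial gap between these two bounds.
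- For $n\ge3$, both $\vartheta^r_2$ and $\tilde\nu^{(r)}$ first become exact at level $2n-5=\alpha(\Gamma_n)-6$.

For comparison, we also find the order of Lasserre's bound $\mathrm{las}_h$ at every fixed level $h$ (Proposition 8). Table 1 collects the results.

| Bound | Range, with $n$ large | Value on $\Gamma_n$ |
|---|---|---|
| $\vartheta^r_2$, $\tilde\nu^{(r)}$ | $r\le 2n-2$ | $2^{n-\lceil r/2\rceil}+2\lceil r/2\rceil+1$ |
| $\vartheta^r_k$ | fixed even $k\geq 2$, $k\le r\le n$ | $\Theta_k(2^{n-r/2}\,r^{2-k})$ |
| $\vartheta^r_{r+2}$ | $r\to\infty$, $r\le n/4$ | $2^{n-\Theta(r)}$ |
| $\mathrm{las}_h$ | fixed $h$ | $\Theta_h(2^{n/h})$ |

Table 1: The hierarchies on the symplectic graph.

The lower bounds in (ii) and (iii) come from Theorem 2, which applies to any graph whose stable sets expand. We do not determine the base of the exponential in (iii). The theorem only places it between $\sqrt8$ and $9$.

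## 2 Preliminaries

### 2.1 Approximation hierarchies for the stability number

Let $G$ be a graph with vertex set $V$ and adjacency matrix $A$. We write $e$ and $J$ for the all-ones vector and matrix. For a tuple $u=(u_1,\dots,u_s)$ of vertices, put $x_u=x_{u_1}\cdots x_{u_s}$. The tuple is *stable* if its entries are distinct and pairwise nonadjacent. In that case, $X_u$ is the set of vertices $v$ such that $(u,v)$ is stable.

Let $\mathcal P_k$ be the convex cone generated by the products $x_uf^2$, where $u$ is any tuple and $f$ is a form with $2\deg f\le k$. It is closed under multiplication by polynomials with nonnegative coefficients. The cones of [7] are
$$\mathbb H^r_k=\{M:\ (e^\top x)^r\,x^\top Mx\in\mathcal P_k\}.$$
They grow with $r$ and $k$, and only even $k\le r+2$ give distinct cones. Put $F_t(x)=x^\top(t(A+I)-J)x$. Then
$$\vartheta^r_k(G)=\inf\{t:\ (e^\top x)^rF_t\in\mathcal P_k\}.$$
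The bound $\tilde\nu^{(r)}(G)$ of [18] is the infimum of all $t$ such that $pF_t\in\mathcal P_2$ for some nonzero form $p$ of degree $r$ with nonnegative coefficients.

Lasserre's bound $\mathrm{las}_h(G)$ is the supremum of $L(e^\top x)$ over linear functionals $L$ on polynomials of degree at most $2h$ such that:

- $L(1)=1$, and $L(g^2)\ge0$ whenever $\deg g\le h$;
- the value of a monomial depends only on its support, and is zero if the support is not stable.

Throughout, $m=r+2$ and $(y)_s=y(y-1)\cdots(y-s+1)$.

### 2.2 Symmetry of the symplectic graphs

We recall some classical facts. A tuple is stable in $\Gamma_n$ exactly when $\omega(u_a,u_b)=1$ for all $a\ne b$. Write $\Sigma u$ for the sum of its entries.

Suppose that $\ell\ge1$ entries of a stable tuple sum to zero. Pairing this sum with one of those entries shows that $\ell$ is odd. It follows that no vector pairs to $1$ with all $\ell$ entries. Hence:

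**(F1)** If a stable tuple $u$ is linearly dependent, then it has odd length, its only relation is $\Sigma u=0$, and $X_u=\emptyset$.

In particular $\alpha(\Gamma_n)\le 2n+1$. The Gram matrix $J-I$ of order $2n$ is nondegenerate over $\mathbb F_2$, so a stable basis exists. Adding its sum gives $\alpha(\Gamma_n)=2n+1$.

Let $H$ be the matrix indexed by $\mathbb F_2^{2n}$ with entries $(-1)^{\omega(y,y')}$. It satisfies $H^2=4^nI$. We write $H[Y]$ for a principal submatrix.

**(F2)** Let $u$ be a linearly independent stable $s$-tuple with span $U$, and let $Y$ be a coset of $U^\perp$. Then $\|H[Y]\|=2^{n-\lfloor s/2\rfloor}$.

Indeed, the radical $U\cap U^\perp$ is trivial for even $s$ and is spanned by $\Sigma u$ for odd $s$. So $H[U^\perp]$ is a Hadamard matrix of order $2^{2n-s}$ in the first case. In the second case it is the tensor product of a Hadamard matrix of order $2^{2n-s-1}$ with the $2\times2$ matrix $J$. Passing to a coset conjugates the matrix by a diagonal sign matrix.

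Witt's theorem [17] says that every linear isometry between subspaces extends to an element of $Sp(2n,2)$. The orbit of an $m$-tuple is therefore determined by its linear relations and its Gram matrix. So there are at most $2^{2m^2}$ such orbits, for any $n$. This bounds the numbers of variables, equations and sum-of-squares constraints in [7, Theorem 2] in terms of $r$.

The invariant matrices are spanned by $I$, $A$ and $J$. With only $I$ and $J$ there could be no gap: a copositive matrix $aI+bJ$ of order $N$ is a nonnegative combination of $J-I$ and $NI-J$, and so lies in $\mathbb H^0_2$.

### 2.3 Expanding stable tuples

Let $Z=(Z_1,\dots,Z_m)$ be a random stable tuple of $G$ whose law is invariant under permutations of the positions. For an $s$-tuple $u$, put $\pi(u)=\Pr[(Z_1,\dots,Z_s)=u]$. For a set $S$, let $\pi(S)$ be the value of $\pi$ on any one ordering of $S$.

Suppose that $s\le m-2$ and $\pi(u)>0$. Conditionally on $u$, the operator $f\mapsto \mathbb E[f(Z_{s+2})\mid Z_{s+1}]$ is self-adjoint. Its eigenvalues on the functions of mean zero form the *local spectrum* at $u$. We call $Z$ *$\lambda$-expanding* if every local spectrum lies in $[-\lambda,\lambda]$. This is the usual two-sided local spectral expansion. After conditioning on some entries, the remaining entries are still $\lambda$-expanding.

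The next lemma is a version of the bound on swap walks in [1, 5].

**Lemma 1.** *Let $Z$ be $\lambda$-expanding, and let $Z^0,Z^1,Z^2$ be disjoint subtuples of lengths $s,a,b$. Conditionally on any value of $Z^0$, all functions $f,g$ satisfy*
$$|\operatorname{Cov}(f(Z^1),g(Z^2))|\le\lambda\sqrt{ab\,\operatorname{Var}f\,\operatorname{Var}g}.$$

*Proof.* We use induction on $a+b$, for all $s$ at once. The case $ab=0$ is trivial, and the case $a=b=1$ is the definition. By symmetry, assume $b\ge2$. Let $Y$ be the first entry of $Z^2$. Then
$$\operatorname{Cov}(f,g)=\operatorname{Cov}(f,\mathbb E[g\mid Y])+\mathbb E\operatorname{Cov}(f,g\mid Y).$$
By induction and Cauchy–Schwarz, the absolute value is at most
$$\lambda\sqrt{a\operatorname{Var}f}\,\Big(\sqrt{\operatorname{Var}\mathbb E[g\mid Y]}+\sqrt{(b-1)\,\mathbb E\operatorname{Var}(g\mid Y)}\Big).$$
The bracket is at most $\sqrt{b\operatorname{Var}g}$, again by Cauchy–Schwarz. □

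## 3 Using expansion to bound $\vartheta^r_k$ from below

We use two linear functionals:
$$L_\infty(x_z)=\pi(z)\quad(z\in V^m),\qquad L_\theta(x^\beta)=\theta^{|S|}\pi(S)\quad(S=\operatorname{supp}\beta,\ |\beta|\le m).$$
The second is a weighted form of the moments of Feige and Krauthgamer [8]. Meka, Potechin and Wigderson [12] analysed the positivity of such moments on random graphs.

The functional $L_\infty$ vanishes on $(e^\top x)^rx^\top(A+I)x$, but it can be slightly negative on $\mathcal P_k$. We correct it with a small multiple of $L_\theta$. For this we need $L_\theta$ to be positive with a margin.

**Lemma 2.** *Let $Z$ be $\lambda$-expanding of length at least $2i\ge2$. Suppose that*
$$\theta\ge i\qquad\text{and}\qquad 5^{i+1}\,i\lambda\,\frac{\theta^i}{i!}\le2. \tag{1}$$
*Let $g$ be a polynomial of degree at most $i$. For an $i$-tuple $z$ of distinct vertices, let $g_i(z)$ be the coefficient of $x_z$ in $g$. Then*
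$$L_\theta(g^2)\ge\frac{\theta^i}{2\,i!}\ \mathbb E\,g_i(Z_1,\dots,Z_i)^2 .$$

*Proof.* Since $L_\theta$ depends only on supports, we may reduce $g$ modulo $x_v^2=x_v$. This does not change $g_i$. Define $g_s$ for $s<i$ in the same way.

For functions of $s$ vertices we use the $L^2$ norm given by the law of $(Z_1,\dots,Z_s)$. Let $D$ be the conditional expectation that averages out the last argument. It is a contraction. Put
$$h_s=\sum_{a=0}^{i-s}\frac{\theta^a}{a!}D^ag_{s+a},\qquad \mathcal M=\sum_{s=0}^i\frac{\theta^s}{s!}\|h_s\|^2 .$$
Sorting the pairs of monomials of $g$ by the size $s$ of their common support gives
$$L_\theta(g^2)=\sum_{s=0}^i\ \sum_{a,b=0}^{i-s}\frac{\theta^{s+a+b}}{s!\,a!\,b!}\ \mathbb E\big[g_{s+a}(Z^0,Z^1)\,g_{s+b}(Z^0,Z^2)\big],$$
with $Z^0,Z^1,Z^2$ as in Lemma 1. Replacing both factors by their conditional expectations given $Z^0$ turns this sum into $\mathcal M$. By Lemma 1 and Cauchy–Schwarz,
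$$|L_\theta(g^2)-\mathcal M|\le i\lambda\sum_{s=0}^i\frac{\theta^s}{s!}\Big(\sum_{a=0}^{i-s}\frac{\theta^a}{a!}\|g_{s+a}\|\Big)^2. \tag{2}$$

The definition of $h_s$ inverts to $g_s=\sum_a\frac{(-\theta)^a}{a!}D^ah_{s+a}$. Therefore
$$\Big(\sum_a\frac{\theta^a}{a!}\|g_{s+a}\|\Big)^2\le\Big(\sum_a\frac{(2\theta)^a}{a!}\|h_{s+a}\|\Big)^2\le\mathcal M\sum_a\frac{(2\theta)^{2a}}{a!^2}\cdot\frac{(s+a)!}{\theta^{s+a}}.$$
As $\theta\ge i$, we have $\theta^a/a!\le\theta^i/i!$ for $a\le i$. So the right side of (2) is at most
$$i\lambda\,\mathcal M\sum_{s+a\le i}\frac{(4\theta)^a}{a!}\binom{s+a}a
\le i\lambda\,\mathcal M\,\frac{\theta^i}{i!}\sum_{a=0}^i4^a\binom{i+1}{a+1}
\le i\lambda\,\mathcal M\,\frac{\theta^i}{i!}\cdot\frac{5^{i+1}}4\le\frac{\mathcal M}2 .$$
Thus $L_\theta(g^2)\ge\mathcal M/2$. The claim follows because $h_i=g_i$. □

**Theorem 2.** *Suppose that $G$ has a $\lambda$-expanding stable tuple of length $m=r+2$, where $\lambda>0$. If $k=2j$ and $2\le k\le m$, then*
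$$\vartheta^r_k(G)\ge\frac1{25\cdot28^{\,j-1}\binom r{k-2}\,\lambda}-\frac{m^2}4. \tag{3}$$
*Consequently, for every $k$,*
$$\vartheta^r_k(G)\ge\frac1{25\cdot(6.3)^r\,\lambda}-\frac{m^2}4. \tag{4}$$

*Proof.* Put
$$\theta=\frac{m^2}k,\qquad B=\frac{(j-1)!}{\lambda\,\theta^{j-1}},\qquad\varepsilon=\frac{2\theta^{1-m}}B .$$
We have $\binom r{k-2}\ge(m/k)^{k-2}$ and $j^{j-1}/(j-1)!\le\exp(j-1)$. Hence
$$\frac{\theta^{j-1}}{(j-1)!}\le 2^{j-1}\exp(j-1)\binom r{k-2}.$$
As $10\exp(1)<28$, the first term in (3) is at most $B/5^{j+1}$. If $B/5^{j+1}<\theta/2$, the right side of (3) is negative and there is nothing to prove. So assume $B/5^{j+1}\ge\theta/2$. Since $\theta\ge j$, condition (1) then holds for every $1\le i\le j$.

We claim that $L=L_\infty+\varepsilon L_\theta$ is nonnegative on the forms of degree $m$ in $\mathcal P_k$. It is nonnegative on monomials. Let $1\le i\le j$ and $u\in V^{m-2i}$. Let $f=\sum_{v\in V^i}f(v)x_v$, with $f(v)$ symmetric in the entries of $v$.

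Let $S$ be the set of entries of $u$. If $\pi(S)=0$, both functionals vanish on $x_uf^2$. Otherwise, condition on the first $|S|$ entries of $Z$ being an ordering of $S$. Let $L'_\theta$ be the functional of the remaining tuple, whose length is at least $2i$. Then
$$L_\theta(x_uf^2)=\theta^{|S|}\pi(S)\,L'_\theta(g^2),$$
where $g$ is obtained from $f$ by setting $x_v=1$ for $v\in S$. This is nonnegative by Lemma 2. If $u$ has a repeated entry, then $L_\infty(x_uf^2)=0$, and we are done.

Now let the entries of $u$ be distinct, and put
$$Q=\pi(u)\,\mathbb E\big[f(Z_{|S|+1},\dots,Z_{|S|+i})^2\mid u\big].$$
Lemma 1 gives $L_\infty(x_uf^2)\ge-i\lambda Q$. On tuples of distinct vertices outside $S$ we have $g_i=i!\,f$. So Lemma 2 gives
$$\varepsilon L_\theta(x_uf^2)\ge\frac\varepsilon2\,\theta^{m-i}\,i!\,Q=j\lambda\,\frac{\theta^{j-i}\,i!}{j!}\,Q\ge i\lambda Q .$$
This proves the claim.

Clearly $L((e^\top x)^m)\ge L_\infty((e^\top x)^m)=1$. In $L((e^\top x)^rx^\top(A+I)x)$, only tuples whose last two entries are equal contribute. Sorting them by their pattern of equalities gives
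$$L\big((e^\top x)^rx^\top(A+I)x\big)=\varepsilon\sum_P\theta^{|P|},$$
where $P$ runs over the partitions of an $(m-1)$-element set and $|P|$ counts blocks. Building a partition one element at a time, we obtain
$$\sum_P\theta^{|P|}\le\theta(\theta+1)\cdots(\theta+m-2)\le\theta^{m-1}\exp\Big(\frac{m^2}{2\theta}\Big)=\theta^{m-1}\exp(j).$$
If $(e^\top x)^rF_t\in\mathcal P_k$, applying $L$ now gives $t\ge B/(2\exp(j))\ge B/5^{j+1}$. This proves (3).

Finally, $28^{j-1}\binom r{2j-2}\le(1+\sqrt{28})^r\le(6.3)^r$. Taking $j=\lfloor m/2\rfloor$ gives (4). □

## 4 Applications

### 4.1 The symplectic graphs

Let $m\le2n$, and let $Z$ be uniform on the *linearly independent* stable $m$-tuples of $\Gamma_n$. For $s\le 2n-2$, put
$$q_s=2^{n-\lceil s/2\rceil}\ge2,\qquad K_s=q_s+2\lceil s/2\rceil+1 .$$
The sequence $K_s$ is nonincreasing in this range.

**Lemma 3.** *The local spectrum at an $s$-tuple lies in $[-1/q_s,\,1/q_s]$ if $s$ is even, and in $[-1/(q_s+1),\,1/(q_s-1)]$ if $s$ is odd. In particular, $Z$ is $\lambda$-expanding with $\lambda=2/q_r$.*

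*Proof.* Let $u$ be the tuple and $U$ its span. Put $c=\Sigma u$ and $q=q_s$. By Witt's theorem, the next two entries of $Z$ are uniform on the pairs $(v,w)$ for which $(u,v,w)$ is stable and linearly independent. Let $R$ be the adjacency matrix of the graph formed by these pairs.

Let $s$ be even. The possible entries are the vectors $c+a$ with $0\ne a\in U^\perp$, and $\omega(c+a,c+b)=\omega(a,b)$. By (F1), stable tuples of even length are independent. Thus $R=\frac12(J-H[U^\perp\setminus\{0\}])$. This graph is regular of degree $q^2/2$. By (F2), its eigenvalues on $e^\perp$ have modulus at most $q/2$.

Let $s$ be odd. Then $X_u$ is a coset of $U^\perp$ of size $2q^2$, and $\omega(v,c)=1$ for all $v\in X_u$. Let $T$ be the permutation matrix of $v\mapsto v+c$ on $X_u$. We have
$$TH[X_u]=H[X_u]T=-H[X_u],\qquad\|H[X_u]\|=2q. \tag{5}$$
By (F1), a stable tuple $(u,v,w)$ is dependent exactly when $w=v+c$. So $R=\frac12(J-H[X_u])-T$, which is regular of degree $q^2-1$. On the vectors in $e^\perp$ fixed by $T$, it acts as $-1$. On the $(-1)$-eigenspace of $T$, it acts as $I-\frac12H[X_u]$, with spectrum in $[1-q,1+q]$.

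Dividing by the degree gives the claim in both cases. □

#### 4.1.1 An analytical expression for $k=2$

We first prove the lower bound in Theorem 1(i).

**Proposition 4.** *For $r\le 2n-2$ we have $\tilde\nu^{(r)}(\Gamma_n)\ge K_r$.*

*Proof.* Let $K=K_r$, and note that $K>m$. On polynomials of degree at most $m$, define $L(x^\beta)=(K)_{|S|}\,\pi(S)$, where $S=\operatorname{supp}\beta$. These values are nonnegative.

Let $u$ be a tuple of length at most $r$ whose set of entries $S$ has size $s$. If $\pi(S)=0$, then $L$ vanishes on all multiples of $x_u$. Otherwise, put $\kappa=K-s$. Let $f$ be an affine polynomial, which becomes $c+\sum_vg(v)x_v$ on setting $x_v=1$ for $v\in S$. With all moments conditioned on $S$,
$$\frac{L(x_uf^2)}{L(x_u)}=(c+\kappa\,\mathbb Eg)^2+\kappa\operatorname{Var}g+\kappa(\kappa-1)\operatorname{Cov}\big(g(Z_{s+1}),g(Z_{s+2})\big).$$
By Lemma 3, the covariance is at least $-\operatorname{Var}g/(K_s-s-1)$. Since $\kappa-1\le K_s-s-1$, we get $L(x_uf^2)\ge0$.

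The definition of $L$ gives $L(x^\beta\,e^\top x)=K\,L(x^\beta)$ for $|\beta|<m$. It also gives $L(x_u\,x^\top(A+I)x)=L(x_u\,e^\top x)$. Hence
$$L(x_uF_t)=K(t-K)\,L(x_u). \tag{6}$$

Suppose that $pF_t\in\mathcal P_2$, where $t<K$ and $p\ne0$ is a form of degree $r$ with nonnegative coefficients. Substitute $x+\delta e$ for $x$, with $\delta>0$. The positivity just proved gives
$$L\big(p(x+\delta e)\,F_t(x+\delta e)\big)\ge0.$$
For small $\delta$, (6) shows that $L(x_uF_t(x+\delta e))$ is negative whenever $L(x_u)>0$. It is zero otherwise. The polynomial $p(x+\delta e)$ has nonnegative coefficients and a positive constant term, and $L(1)=1$. This is a contradiction. □

For the upper bound we lift certificates from the sets $X_u$ to the whole graph. Inequalities of the following kind appear in [9, 15] for small $r$. To cover every $r$, we use the recursion of Baek and Vargas [2, Lemma 2.4], which is (7) below, with a different final step.

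**Lemma 5.** *Let $G$ be a graph and let $\tau\ge1$. Suppose that, for every stable $r$-tuple $u$, the matrix $(\tau(A+I)-J)[X_u]$ is the sum of a positive semidefinite matrix and a nonnegative matrix. Then $\vartheta^r_2(G)\le r+\tau$.*

*Proof.* Put $t=r+\tau$, $Y=e^\top x$ and $\ell_u=\sum_{v\in X_u}x_v$. With sums over stable $i$-tuples $u$, define
$$p_i=\sum_ux_u,\qquad b_i=\sum_ux_u\ell_u^2,$$
$$d_i=(t-i)Yp_i-tp_{i+1},\qquad R_i=Yp_{i+1}+ip_{i+2}-(i+1)b_i .$$
Then $d_1=F_t$ and $\sum_ux_u\ell_u=p_{i+1}$.

The form $R_i$ has nonnegative coefficients. Indeed, $(i+1)b_i=\sum_zx_z\sum_a\ell_{z-a}$, where $z$ runs over the stable $(i+1)$-tuples and $z-a$ omits position $a$. A vertex of $X_z$ lies in all $i+1$ sets $X_{z-a}$, and any other vertex lies in at most one of them.

Expanding both sides verifies that
$$(t-i)\,Yd_i=\sum_ux_u\big((t-i)Y-t\ell_u\big)^2+\frac{ti}{i+1}\,d_{i+1}+\frac{t^2}{i+1}\,R_i. \tag{7}$$
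By hypothesis, the form
$$\Phi=\sum_{u\text{ stable},\ |u|=r}x_u\,x_{X_u}^\top(\tau(A+I)-J)[X_u]\,x_{X_u}=(\tau-1)b_r-\tau p_{r+2}$$
belongs to $\mathcal P_2$. Here $x_{X_u}$ is the subvector of $x$ indexed by $X_u$. Therefore $d_{r+1}=(r+1)\Phi+(\tau-1)R_r$ also belongs to $\mathcal P_2$. Applying (7) for $i=r,\dots,1$ gives $Y^rd_1\in\mathcal P_2$. □

**Proposition 6.** *For $r\le2n-2$ we have $\vartheta^r_2(\Gamma_n)\le K_r$.*

*Proof.* Put $q=q_r$.

Let $r$ be odd, and let $u$ be a stable $r$-tuple with $X_u\ne\emptyset$. It is independent by (F1). By (5), the matrix $q(I-T)+H[X_u]$ is positive semidefinite. Entrywise it is at most $((q+2)(A+I)-J)[X_u]$. Lemma 5 gives $\vartheta^r_2\le r+q+2=K_r$.

For even $r\ge2$ we have $\vartheta_2^r\le\vartheta_2^{r-1}\le K_{r-1}=K_r$.

The case $r=0$ is the classical ratio bound. The graph has degree $q^2/2-2$ and least eigenvalue at least $-q/2-1$. So $(q+1)I-J+\frac{2(q+1)}{q+2}A$ is positive semidefinite. Entrywise it is at most $(q+1)(A+I)-J$. □

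Since $\tilde\nu^{(r)}\le\vartheta^r_2$, Propositions 4 and 6 prove Theorem 1(i).

#### 4.1.2 Squares of arbitrary degree

Squares of degree $2j$ let us apply the spectral bound (F2) to sums of $j$ vertices. The certificate then incurs its main cost only when two such sums coincide. Few orderings of a tuple produce a coincidence, and this accounts for the binomial coefficient in Theorem 1(ii).

**Proposition 7.** *Let $r\le 2n-2$ and $2\le k=2j\le m$. Then*
$$\vartheta^r_k(\Gamma_n)\le m(m-1)+\frac{j\,4^{j-1}}{\binom{2j-2}{j-1}}\cdot\frac{2^{\,n-\lfloor r/2\rfloor}}{\binom r{k-2}}. \tag{8}$$

*Proof.* Put $s=m-2j$ and $\rho=2^{n-\lfloor s/2\rfloor}$. For a stable $s$-tuple $u$ and a vector $y$, let $\varphi_{u,y}$ be the sum of $x_v$ over the $j$-tuples $v$ such that $(u,v)$ is stable and $\Sigma v=y$.

If $\varphi_{u,y}\ne0$, then $u$ is independent by (F1), and $\omega(y,u_a)\equiv j\pmod 2$ for all $a$. Thus $y$ lies in a fixed coset of $\operatorname{span}(u)^\perp$. By (F2),
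$$\Psi=\sum_ux_u\sum_{y,y'}\big(\rho\,\delta_{yy'}-(-1)^jH_{yy'}\big)\,\varphi_{u,y}\,\varphi_{u,y'}\ \in\ \mathcal P_k .$$

Split each $z\in V^m$ as $(u,v,w)$, with blocks of lengths $s,j,j$. Then $\Psi=\sum_zW(z)x_z$, where $W(z)=0$ unless $(u,v)$ and $(u,w)$ are both stable. In that case,
$$W(z)=\rho\,\mathbf 1[\Sigma v=\Sigma w]-(-1)^{j+\omega(\Sigma v,\Sigma w)} .$$
Let $\overline W(z)$ be the average of $W$ over the $m!$ permutations of the positions of $z$. Let $C(z)$ be the graph on these positions that joins $a\ne b$ when $\omega(z_a,z_b)=0$, and let $c(z)$ be its number of edges. We have
$$(e^\top x)^rF_t-\Psi=\sum_{z\in V^m}\Big(\frac{t\,c(z)}{\binom m2}-1-\overline W(z)\Big)x_z. \tag{9}$$
It suffices to choose $t$ so that every coefficient in this sum is nonnegative.

If $z$ is stable, then $\Sigma v\ne\Sigma w$ by (F1), and $\omega(\Sigma v,\Sigma w)\equiv j^2\equiv j$. So $\overline W(z)=-1$, and the coefficient is zero.

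Now let $c(z)\ge1$. Call $(u,v,w)$ *balanced* if $(u,v)$ and $(u,w)$ are stable and $\Sigma v=\Sigma w$. In a balanced tuple, every edge of $C$ joins the $v$-block to the $w$-block. Moreover, no position in these two blocks is isolated. For instance, if the position of $v_a$ were isolated, then $\omega(v_a,\Sigma w)\equiv j$, whereas $\omega(v_a,\Sigma v)\equiv j-1$.

Suppose that some rearrangement of $z$ is balanced. Then $C(z)$ has exactly $2j$ nonisolated vertices. So it has at least $j$ edges and at most $j$ nontrivial components. Every balanced rearrangement gives a proper 2-colouring of these components. Hence at most $2^js!\,j!^2$ permutations make $z$ balanced.

Whether or not a balanced rearrangement exists, it follows that
$$\overline W(z)\le1+\rho\,\frac{2^js!\,j!^2}{m!}\cdot\frac{c(z)}j .$$
Thus (9) has nonnegative coefficients for
$$t=\binom m2\Big(2+\rho\,\frac{2^js!\,j!\,(j-1)!}{m!}\Big).$$
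Since $\rho=2^{n-\lfloor r/2\rfloor+j-1}$ and $r!/s!=(2j-2)!\binom r{k-2}$, this value is the right side of (8). □

For example, $\vartheta^4_4(\Gamma_9)<116$, whereas $\vartheta^4_2(\Gamma_9)=133$.

*Proof of Theorem 1(ii) and (iii).* By Lemma 3, Theorem 2 applies with $1/\lambda\ge2^{n-r/2}/(2\sqrt2)$. The lower bound in (ii) follows from (3), because $50\sqrt2\cdot28^{j-1}\le81^j=9^k$. The lower bound in (iii) follows from (4), because $50\sqrt2<71$ and $6.3\sqrt2<9$.

The upper bound in (ii) follows from (8), using $4^{j-1}\le(2j-1)\binom{2j-2}{j-1}$ and $\sqrt2\,j(2j-1)\le k^2$.

For (iii), note that there are at most $m/2$ coefficients $\binom r{2i}$ and that their sum is at least $2^{r-1}$. So $\binom r{k-2}\ge2^r/m$ for some even $k$ with $2\le k\le m$. Apply (ii) with this $k$. □

#### 4.1.3 Comparison with Lasserre's hierarchy

**Proposition 8.** *For $1\le h\le n$,*
$$\frac{h\,2^{n/h}}{68}\le\mathrm{las}_h(\Gamma_n)\le\max\{3h\,2^{n/h},\ 15h^2\}.$$

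*Proof.* Put $\theta=h2^{n/h}/68$. If $\theta<h$, the lower bound follows from $\mathrm{las}_h\ge\alpha$. Otherwise, take $Z$ of length $2h$. By Lemma 3 it is $\lambda$-expanding with $\lambda=2^{h-n}$. Since $h^h/h!\le\exp(h)$, we have
$$5^{h+1}h\lambda\,\frac{\theta^h}{h!}\le5h\,(2/5)^h\le2.$$
By Lemma 2, $L_\theta$ is feasible. Its objective value is $\theta$.

For the upper bound, let $L$ be feasible and put $Y=e^\top x$. For a vector $a$, let $\varphi_a$ be the sum of $\prod_{v\in S}x_v$ over the stable $h$-sets $S$ with sum $a$. Since $\|H\|=2^n$,
$$L\Big(\sum_{a,b}(-1)^hH_{ab}\,\varphi_a\varphi_b\Big)\le2^nL\Big(\sum_a\varphi_a^2\Big). \tag{10}$$
Only pairs $S,S'$ with stable union contribute. For such a pair, $\omega(\Sigma S,\Sigma S')\equiv h-|S\cap S'|$. By (F1), $\Sigma S=\Sigma S'$ forces $S=S'$. Modulo $x_v^2=x_v$, the sum of the squarefree monomials of degree $d$ is $\binom Yd$. So multiplying (10) by $h!^2$ gives
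$$L(P(Y))\le2^nh!\,L((Y)_h),\qquad P(Y)=\sum_{i=0}^h(-1)^i\binom hi^2i!\,(Y)_{2h-i}.$$
The polynomial $P$ is monic of degree $2h$. As $\binom hi^2i!\le\binom{2h}ih^i$, the moduli of its coefficients are at most the coefficients of $(Y+3h)^{2h}$.

Put $y=L(Y^{2h})^{1/(2h)}$. Nonnegative univariate polynomials are sums of squares, so the weighted AM–GM inequality gives $|L(Y^i)|\le y^i$ for $i\le2h$. Therefore
$$2y^{2h}-(y+3h)^{2h}\le2^nh!\,(y+h)^h.$$
If $y\ge15h^2$, the left side is at least $y^{2h}/2$, and $(y+h)^h\le\frac32y^h$. Hence $y^h\le3\cdot2^nh!\le(3h)^h2^n$. The claim follows from $L(Y)\le y$. □

In particular, $\mathrm{las}_2(\Gamma_n)=\Theta(N^{1/4})$. By Theorem 1(iii), for large $n$ this is smaller than $\vartheta^r_k(\Gamma_n)$ for every $k$ and every $r\le n/7$.

### 4.2 The Paley graphs

The hypothesis of Theorem 2 can also be checked from one singular value and a count of common non-neighbours. The proof is Oppenheim's descent argument [13].

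**Lemma 9.** *Suppose that the second largest singular value of $J-I-A$ is at most $\sigma$, where $\sigma>0$. Suppose also that $|X_u|\ge d>(r+1)\sigma$ for every stable tuple $u$ of length at most $r+1$. Then the uniform stable $(r+2)$-tuple is $\lambda$-expanding with $1/\lambda=d/\sigma-r$.*

*Proof.* Let $u$ be stable of length $s\le r$. The complement of $G[X_u]$ has minimum degree at least $d$ and second singular value at most $\sigma$. So its random walk has norm at most $\sigma/d<1$ on the functions of mean zero. In particular, this graph is connected.

We show by downward induction on $s$ that the local spectrum at $u$ is bounded in modulus by $\lambda_s=1/(d/\sigma-r+s)$. For $s=r$, the local operator is the random walk just considered.

For $s<r$, the local operator is a weighted walk on the same connected graph, because every stable tuple of length at most $r+1$ extends. Let $\gamma$ be in the local spectrum, so that $\gamma\ne1$. Let $f$ be a corresponding eigenfunction with mean $0$ and variance $1$. Conditioning on a third entry gives
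$$|\gamma-\gamma^2|=\big|\mathbb E\operatorname{Cov}\big(f(Z_{s+1}),f(Z_{s+2})\mid Z_{s+3}\big)\big|\le\lambda_{s+1}(1-\gamma^2).$$
Hence $|\gamma|\le\lambda_{s+1}(1+|\gamma|)$, which gives $|\gamma|\le\lambda_s$. □

**Corollary 10.** *Let $p\equiv1\pmod4$ be a prime power, and let $P_p$ be the Paley graph of order $p$. For all $r$ and $k$,*
$$\vartheta^r_k(P_p)\ge\frac{\sqrt p}{50\cdot13^{\,r}}-(r+2)^2 .$$

*Proof.* The nontrivial eigenvalues of the complement of $P_p$ are $(-1\pm\sqrt p)/2$, so we may take $\sigma=\sqrt p$. A standard consequence of Weil's bound [4, Chapter 13] is that any $s$ vertices have at least $p2^{-s}-s\sqrt p$ common non-neighbours outside them. So we may take $d=p2^{-r-1}-(r+1)\sqrt p$.

If the asserted bound is not positive, there is nothing to prove. Otherwise $d>(r+1)\sigma$, and Lemma 9 applies with $1/\lambda=\sqrt p\,2^{-r-1}-2r-1$. Substituting this into (4) gives the result. □
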